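# Linear Mind Change Counters, the Turing Jump, and a Theorem That Is Not a Closure Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may bound its mind changes by counting down in a linear order (Type 3) or in a partial order (Type 4) that has no computable descending sequence. Sharma, Stephan and Ventsov separated these types and showed that one Turing jump pays for the difference. The present work lets learners, counters and descending sequences range over an arbitrary Turing ideal, and asks which closure properties of the ideal make the two types coincide. The order-theoretic form of this question asks for the exact strength of Bonnet's theorem EXT: every well-founded partial order has a well-ordered linear extension.

It is shown that, on a cone, the jump is the weakest Borel operation that suffices. It is then shown that no closure condition is both necessary and sufficient. There are two $\omega$-models of $\mathrm{WKL}_0+\mathrm{RT}^2_2$ with exactly the same $\Pi^1_2$ theory such that EXT holds in one, while in the other even the two types differ. Furthermore, EXT is not equivalent to any $\Sigma^1_3$ sentence. So this classical theorem, although provable in $\mathrm{ACA}_0$, is properly $\Pi^1_3$.

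## 1 Introduction

In Gold's identification in the limit [11], a learner reads the values of a computable function and keeps proposing programs. It learns the function if it eventually settles on a correct program. Each revision is called a mind change. Barzdins and Freivalds [1] bounded the number of mind changes by a constant, and Freivalds and Smith [9] bounded it by a constructive ordinal.

Sharma, Stephan and Ventsov [20] called these bounds Types 1 and 2 and added two more. The learner holds a counter which must go down at each mind change. The counter ranges over a linear order for Type 3 and over a partial order for Type 4, and only computable descending sequences are forbidden. They characterized Type 2 by convergence on all functions and Type 4 by convergence on all computable functions. Their sufficient condition for Type 3 costs a jump: it requires convergence on all functions computable from the halting problem $K$ [20, Theorem 2.1].

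Is the jump the true price of linearity? To make this precise, replace the computable sets by an arbitrary Turing ideal. The two types differ in the ideal of computable sets [20, Theorem 2.6]. By the results just quoted, they coincide in every ideal closed under the jump. One would like to find the closure condition which marks the boundary.

The same question arises in reverse mathematics [22], where Turing ideals are the $\omega$-models of $\mathrm{RCA}_0$. The two types coincide in every ideal satisfying the following theorem of Bonnet [3].

> **EXT.** Every well-founded partial order has a well-ordered linear extension.

Kierstead and Rosenstein showed that a computable well-founded partial order has a computable well-ordered extension. Rosenstein and Statman showed that this fails if only computable descending sequences are considered; see [17] for both results and [5] for noncomputable extensions. The closest earlier work is that of Downey, Hirschfeldt, Lempp and Solomon [7]. They proved that EXT follows from $\mathrm{ACA}_0$, implies $\mathrm{WKL}_0$, and does not follow from $\mathrm{WKL}_0$. Its exact strength was left open. A related contrast between linear and partial orders appears in the work of Freund and Uftring [10].

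The main results are as follows.

**The Jump Cannot Be Weakened:** Take any countable family of Borel operations on sets. Either closure under them entails closure under the jump on a cone, or every set lies in a closed ideal in which Types 3 and 4 differ (Theorem 5.2).

**No Closure Condition Marks the Boundary:** A $\Pi^1_2$ sentence says that every instance of a problem has a solution, so it expresses a closure condition. There are two models of weak König's lemma and Ramsey's theorem for pairs which satisfy the same $\Pi^1_2$ sentences, although one satisfies EXT and the other separates the types (Theorem 5.3). In particular $\mathrm{WKL}_0+\mathrm{RT}^2_2$ does not prove EXT.

**The Definition Cannot Be Simplified:** EXT is a $\Pi^1_3$ sentence, and no $\Sigma^1_3$ sentence has the same $\omega$-models (Theorem 5.4).

Reversals are commonly understood as identifying closure conditions [8]. The usual principles up to $\mathrm{ACA}_0$ are $\Pi^1_2$, and exceptions such as Belanger's $\mathrm{ACA}_0\vee\neg\mathrm{WKL}_0$ [2] are Boolean combinations of $\Pi^1_2$ sentences. The last two results exclude every answer of these kinds to the problem from [7].

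## 2 Counters and Cuts

An *ideal* is a nonempty collection of sets closed under join and downward closed under $\le_T$. It is a *jump ideal* if it is also closed under the jump. Descending sequences are infinite and strict unless called finite. An order is *$I$-well-founded* if the ideal $I$ contains no descending sequence in it.

A learner is a total map $M$ from $\mathbb N^*$ to programs. A *counter* for $M$ is a map $c$ from $\mathbb N^*$ to a partial order $Q$ such that $c(\eta x)\le c(\eta)$, with strict inequality if $M(\eta x)\ne M(\eta)$. A class of computable functions has a *Type 4 bound in $I$* if some $M$ learns it with such a counter, where $M,c,Q\in I$ and $Q$ is $I$-well-founded. If $Q$ is linear, the bound is of *Type 3*.

The ideal $I$ *separates* if some class has a Type 4 bound but no Type 3 bound in $I$. An ideal which satisfies EXT does not separate, since $Q$ can be replaced by an $I$-well-founded linear extension.

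Four known facts are used.

- **(F1)** If $C_1,\dots,C_m\le_T Y'$ and none of them is $Y$-computable, then there is $G\ge_T Y$ with $G\oplus C_j\equiv_T G'\equiv_T Y'$ for all $j$ (Posner and Robinson [16]).
- **(F2)** If $C\le_T Y'$ and $C\not\le_T Y$, then each nonempty $\Pi^0_1(Y)$ class of sets has a member $X$ with $(Y\oplus X)'\le_T Y'$ and $C\not\le_T Y\oplus X$ (see [12] and [15, Section 1.8]).
- **(F3)** A Borel class closed under Turing equivalence contains a cone or is disjoint from a cone (Martin [14]).
- **(F4)** From a notation $a\in\mathcal O^Z$ one can compute an index of a $Z$-computable tree in $\mathbb N^*$ with exactly one infinite branch $f$, where $Z\oplus f\equiv_T H^Z_a$ [18, Chapter II].

The first lemma adapts Selman's argument on enumeration reducibility [19]. Put $\Psi[W]=\{z:(\exists x\in W)\,[(x,z)\in\Psi]\}$. Say that $W$ *enumerates $D$ over $Y$* if $D=\Psi[W]$ for some $Y$-r.e. set $\Psi$.

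**Lemma 2.1** *Let $W$ be a nonempty, upward closed subset of a $Y$-computable partial order, without minimal elements. Assume that $W$ enumerates none of $D_1,\dots,D_m$ over $Y$. Then there is a descending sequence $d$ in $W$, arithmetical in the given sets, such that no $D_j$ is r.e. in $Y\oplus d$. If $W$ is downward directed, $d$ can be made coinitial in $W$.*

**Proof** Build $d$ by finite extensions. Given a nonempty finite descending sequence $\sigma$ in $W$ and numbers $e,j$, let $\Psi$ contain $(x,z)$ whenever some finite descending $\tau$ extends $\sigma$, ends in $x$, and satisfies $\Phi_e^{Y\oplus\tau}(z){\downarrow}$. Such a $\tau$ lies in $W$ iff $x\in W$.

By assumption $\Psi[W]\ne D_j$. If some $z$ is in $\Psi[W]\setminus D_j$, extend $\sigma$ to a witnessing $\tau$. Otherwise some $z\in D_j$ is missing from $\Psi[W]$. In both cases the domain of $\Phi_e^{Y\oplus d}$ will differ from $D_j$.

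Between these steps, lengthen the sequence. In the directed case, go below the next element in a listing of $W$. ∎

Call two sets *apart over $Y$* if neither is arithmetical in $Y$ and at least one is not arithmetical in the join of $Y$ with the other. The next observation is an arithmetical version of a basic property of Kalimullin pairs [13].

**Lemma 2.2** *If $A,B$ are apart over $Y$, then no relation arithmetical in $Y$ contains $A\times B$ and is disjoint from $\overline A\times\overline B$.*

**Proof** Let $\Gamma$ be such a relation. By symmetry assume that $B$ is not arithmetical in $Y\oplus A$. Then $B$ is a proper subset of $\{b:(\forall a\in A)\,\Gamma(a,b)\}$. For $b$ in the difference, $A=\{a:\Gamma(a,b)\}$. So $A$ is arithmetical in $Y$, a contradiction. ∎

It follows that one can approach two cuts which are apart without computing any prescribed noncomputable set.

**Lemma 2.3** *Let $U_0,U_1$ be final segments of $Y$-computable linear orders, apart over $Y$. Let $C_1,\dots,C_m\not\le_T Y$. Then there are coinitial descending sequences $d_0$ in $U_0$ and $d_1$ in $U_1$, arithmetical in the given sets, such that $Y\oplus d_0\oplus d_1$ computes no $C_j$.*

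**Proof** The segments are not $Y$-computable, so they are nonempty and have no least elements. Order the product of the two orders by strict decrease in both coordinates. By Lemma 2.1 it suffices to show that $U_0\times U_1$ does not enumerate the graph $D$ of the characteristic function of any $C_j$.

Assume $D=\Psi[U_0\times U_1]$. Let $\Gamma(u_0,u_1)$ say that
$$\Psi[\{(v_0,v_1):v_0\ge u_0,\ v_1\ge u_1\}]$$
is the graph of a partial function. This relation is $\Pi^0_1(Y)$ and holds on $U_0\times U_1$. If $u_0\notin U_0$ and $u_1\notin U_1$, the displayed set is $Y$-r.e. and contains $D$. It cannot equal $D$, so $\Gamma(u_0,u_1)$ fails. This contradicts Lemma 2.2. ∎

## 3 Separating the Third from the Fourth Type

In this section and the next, fix a set $Z$ and a $Z$-r.e. set $C\not\le_T Z$. A set $Y$ is *safe* if $Z\le_T Y$ and $C\not\le_T Y$.

A *problem* is a relation $R$ between sets. If $R(X,V)$ holds, then $V$ is a *solution* to the *instance* $X$. An ideal is *closed under $R$* if each of its members has a solution in it. The problem is *safely solvable in* an ideal $N$ if, for every safe $Y\in N$, every $X\le_T Y$ has a solution $V\in N$ with $Y\oplus V$ safe.

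A *ladder* consists of jump ideals $N_0\subseteq N_1\subseteq\dots$ containing $Z$, and uniformly $Z$-computable trees $T_j$. Each $T_j$ must have exactly one infinite branch $f_j$, and $f_j\in N_{j+1}\setminus N_j$.

**Theorem 3.1** *Let countably many problems be safely solvable in each ideal $N_j$ of a ladder. Then there is a separating ideal $I\subseteq\bigcup_jN_j$ which contains $Z$, omits $C$, and is closed under these problems.*

The Type 4 learner in the proof chooses one of infinitely many pairs of linear counters and decreases both members. It respects its bound as long as one member of each pair stays well-founded. Which member survives is decided only after a proposed linear counter has been seen.

**Proof** *The class.* Let $Q_j$ be the Kleene–Brouwer order on $T_j$. Thus $\sigma<\tau$ if $\sigma$ properly extends $\tau$ or branches off to its left. Let $B_j$ be the upward closure of the prefixes of $f_j$, and let $A_j=Q_j\setminus B_j$.

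The least node of length $m$ in $B_j$ is the prefix of $f_j$ of that length. Hence $B_j\in N_{j+1}\setminus N_j$. Also $B_j$ has no least element. Any descending sequence in $Q_j$ converges to an infinite branch, hence to $f_j$. So no term is to the left of $f_j$, and the sequence is coinitial in $B_j$. Therefore:

> $(*)$ $B_j$ is r.e. in every oracle which computes $Z$ and a descending sequence in $Q_j$.

Let $P$ consist of the triples $(n,a,b)$ with $a\in Q_{2n}$ and $b\in Q_{2n+1}$, coded by positive numbers. One triple is below another if they have the same $n$ and both other coordinates are strictly smaller. Let $T$ be the set of finite descending sequences in $P$. As in [20, Theorem 2.6], let $S$ contain the functions which are almost everywhere $0$ and whose nonzero values, in order, form a member of $T$.

Let $M$ conjecture a canonical program for $\eta0^\infty$ on input $\eta$, as long as this function is in $S$, and make no further changes afterwards. Then $M$ learns $S$. The last nonzero value of the conjectured function is a counter, with values in $P$ extended by a top element. So $S$ has a Type 4 bound in any ideal which contains $Z$ and in which $P$ is well-founded.

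*Rankings.* A *ranking* is a linear order $L$ with a map $r$ from the nonempty members of $T$ to $L$ such that $r(\sigma x)<r(\sigma)$. Any learner $\widetilde M$ for $S$ with a counter $c$ in a linear order $L$ yields one, as follows.

Start with $\eta_\sigma$ empty for empty $\sigma$. Put $\eta_{\sigma x}=\eta_\sigma x0^k$ for the first $k$ found such that the program $\widetilde M(\eta_\sigma x0^k)$ computes an extension of $\eta_\sigma x0^{k+1}$. The search ends because $\eta_\sigma x0^\infty\in S$. For nonempty $\sigma$, the programs $\widetilde M(\eta_\sigma)$ and $\widetilde M(\eta_{\sigma x})$ have the different values $0$ and $x$ at position $|\eta_\sigma|$. So $r(\sigma)=c(\eta_\sigma)$ is a ranking computable from $Z,\widetilde M,c$.

It thus suffices to keep $P$ well-founded in $I$, while putting into $I$ a descending sequence for the order of each ranking in $I$.

*The construction.* The ideal $I$ is generated by safe sets $Z=Y_0\le_T Y_1\le_T\dots$ with $Y_s\in N_{2s}$. Stage $s$ also selects $C_s\in\{A_{2s},A_{2s+1}\}$. The invariant is that, for $n<s$, the set $C_n$ is r.e. in $Y_s$ but not computable from it.

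Stage $s$ treats a $Y_s$-computable ranking $(L,r)$ and a $Y_s$-computable instance of one problem. Arrange that each ranking in $I$, and each pair of a problem and an instance in $I$, is treated at some stage.

Write $Y=Y_s$. Only the restriction of $r$ to sequences of triples $(s,a,b)$ will be used. If no ranking is scheduled, or if $L$ already has a $Y$-computable descending sequence, use instead $L=Q_{2s}$ and let $r$ return the coordinate $a$ of the last triple. By $(*)$, one may then assume that $L$ has no $Y$-computable descending sequence.

For $a\in Q_{2s}$ and $b\in Q_{2s+1}$, let $T(a,b)$ contain the nonempty members of $T$ whose entries all have the form $(s,\tilde a,\tilde b)$ with $\tilde a\ge a$ and $\tilde b\ge b$. Let $T^+$ be the union of these sets over $(a,b)\in B_{2s}\times B_{2s+1}$. Let $U$ be the upward closure of $r[T^+]$ in $L$. Then $U\in N_{2s+2}$. Every member of $T^+$ has a proper extension in $T^+$, so $r[T^+]$ has no lower bound in $U$.

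The key claim is that $U$ is not arithmetical in $Y$. To see this, let $\Gamma(a,b)$ say that $r[T(a,b)]$ has a lower bound in $U$.

- If $a\in B_{2s}$ and $b\in B_{2s+1}$, then $r[T(a,b)]$ is a nonempty $Y$-r.e. subset of $U$. It has a least element, since otherwise $Y$ would compute a descending sequence in $L$. So $\Gamma(a,b)$ holds.
- If $a\notin B_{2s}$ and $b\notin B_{2s+1}$, then $T(a,b)\supseteq T^+$. So $\Gamma(a,b)$ fails.

The sets $B_{2s}$ and $B_{2s+1}$ are apart over $Y$: neither is in $N_{2s}$, and only the first is in $N_{2s+1}$. By Lemma 2.2, $\Gamma$ is not arithmetical in $Y$. Since $\Gamma$ is arithmetical in $Y\oplus U$, the claim follows.

Consequently $U$ and $B_j$ are apart over $Y$ for some $j\in\{2s,2s+1\}$. Otherwise $B_{2s+1}$ would be arithmetical in $Y\oplus U$, and $U$ would be arithmetical in $Y\oplus B_{2s}$. Put $C_s=A_j$ for such a $j$.

Now $A_j$ is a final segment of the reverse of $Q_j$. Apply Lemma 2.3 to $U$ and $A_j$, with the sets $C,C_0,\dots,C_s$. This gives $Y^*\in N_{2s+2}$ above $Y$ which computes a descending sequence in $L$ and a cofinal sequence in $A_j$, but none of $C,C_0,\dots,C_s$. All these sets are r.e. in $Y^*$.

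It remains to solve the scheduled instance. The several cones are first merged into one, a device also used in [6]. By (F1) choose $G\ge_T Y^*$ in $N_{2s+2}$ whose join with each of $C,C_0,\dots,C_s$ computes $G'$. Then $G$ is safe. Choose a solution $V\in N_{2s+2}$ such that $Y_{s+1}=G\oplus V$ is safe. If $Y_{s+1}$ computed some $C_n$ with $n\le s$, it would compute $G'$ and hence $C$. So the invariant is preserved.

*Verification.* The ideal $I$ omits $C$, is closed under the problems, and contains no ranking with an $I$-well-founded order. Suppose it contained a descending sequence in $P$, say in component $n$. By $(*)$, both $B_{2n}$ and $B_{2n+1}$ would be r.e. in $Y_s$ for all large $s$. Then $C_n$ and its complement would both be r.e. in such a $Y_s$, contrary to the invariant. ∎

In every ideal, a learner has a Type 4 counter iff it converges on all functions of the ideal, by the proof of [20, Theorem 2.4]. For Type 3, no characterization of this form can hold in all ideals.

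**Corollary 3.2** *For the ideal $I$ constructed above, there is no set $\mathcal F$ of functions such that a learner in $I$ has a Type 3 counter in $I$ iff it converges on all members of $\mathcal F$.*

**Proof** Let $M_n$ be defined like $M$, using only component $n$ of $P$. If $C_n=A_j$, then $Q_j$ is $I$-well-founded by $(*)$. With a top element added, it provides a Type 3 counter for $M_n$. The learner $M$ has no such counter, but it converges wherever all $M_n$ do. ∎

## 4 Linearizing Counters

This section shows that the same closure requirements are also compatible with EXT. The first lemma combines countably many weak counters into one linear extension. For a one-element order $H$, it gives the theorem of Kierstead and Rosenstein [17] and shows that jump ideals satisfy EXT.

**Lemma 4.1** *Let $P$ be a partial order, $H$ a linear order, and $h_0,h_1,\dots:P\to H$ weakly order-preserving maps, all uniformly $Y$-computable. Then $P$ has a $Y$-computable linear extension such that, for each descending sequence $d$ in it, one of the following holds:*

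(a) *$Y\oplus d$ computes a descending sequence in $H$;*

(b) *$(Y\oplus d)'$ computes a descending sequence in $P$ on which every $h_i$ is eventually constant.*

**Proof** Give each $x\in P$ the key
$$(h_0(x),y_0,h_1(x),y_1,\dots,h_k(x),y_k).$$
Here $y_j$ is the numerically least $y\ge_P x$ such that $h_i(y)=h_i(x)$ for all $i\le j$ and, if $j>0$, $y<_P y_{j-1}$. Stop when $y_k=x$. Until then $x$ itself is a candidate, so the $y_j$ are distinct numbers not exceeding $x$ and the process ends.

Compare keys at their first difference, using $H$ for the entries $h_j(x)$ and the numerical order for the entries $y_j$. Proper extensions count as smaller. This defines a $Y$-computable linear order on $P$.

Let $x<_P\tilde x$. The key of $x$ is not a prefix of the key of $\tilde x$, since that would give $x\ge_P\tilde x$. If the keys first differ at an entry $h_j$, the key of $x$ is smaller by monotonicity. If they first differ at an entry $y_j$, it is smaller because every candidate for $\tilde x$ is a candidate for $x$. So the order extends $P$.

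Consider the keys along a descending sequence $d$. If the first $m$ entries are eventually defined and constant, then the next entry is eventually defined and nonincreasing. If some first entry fails to stabilize, it must be an entry from $H$, and (a) holds. Otherwise the limits of the $y_j$ form a descending sequence in $P$, computable from $(Y\oplus d)'$. On it $h_i$ is constant from the $i$-th term on, so (b) holds. ∎

The next lemma collapses an order so that only one cut can be approached by an infinite sequence, and hides this cut among decoys. The use of decoys follows Kumabe–Slaman forcing [21].

**Lemma 4.2** *Let $\preceq$ be a $Y$-computable linear preorder on $\mathbb N$, and let $A\not\le_T Y$ be a $Y$-r.e. initial segment. There is an equivalence relation $E$, arithmetical in $Y$, such that:*

(a) *its classes are convex, and $A$ is a union of classes;*

(b) *for $a\in A$ and $b\notin A$, only finitely many classes meet $\{z:z\preceq a\text{ or }b\preceq z\}$;*

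(c) *$A\not\le_T Y\oplus E$.*

**Proof** Call initial segments *cuts*. For a family $\mathcal D$ of cuts, let $E(\mathcal D)$ relate two numbers if no member of $\mathcal D$ separates them.

Construct finite families $\emptyset=\mathcal D_0\subseteq\mathcal D_1\subseteq\dots$, a nondecreasing sequence $a_s$ cofinal in $A$, and a nonincreasing sequence $b_s$ coinitial in $\overline A$. Every cut added at stage $s$ or later will contain $a_s$ and omit $b_s$. Put $E=E(\{A\}\cup\bigcup_s\mathcal D_s)$. Then (a) holds. So does (b), because two numbers below $a_s$, or two numbers above $b_s$, can be separated only by $\mathcal D_s$.

Let $Y_s$ be the join of $Y$ and the members of $\mathcal D_s$. The construction maintains $Y_s'\le_T Y'$ and $A\not\le_T Y_s$. Stage $s$ ensures $\Phi_s^{Y\oplus E}\ne A$.

Call a cut *central* if it contains $a_s$ and omits $b_s$. For central $X$, an *$X$-pattern* is the restriction of some $E(\mathcal D_s\cup\{X\}\cup\mathcal G)$ to some $\{0,\dots,n\}$. Here $\mathcal G$ is a finite family of central cuts of the form $\{z:z\preceq c\}$. Let $\mathcal P$ be the class of central $X$ such that, for all $X$-patterns $\tau$, every convergent computation $\Phi_s^{Y\oplus\tau}(z)$ has value $X(z)$. This is a $\Pi^0_1(Y_s)$ class.

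If $\mathcal P$ is nonempty, use (F2) to add a member $X$ to $\mathcal D_s$ while maintaining the invariant. In particular $X\ne A$. On a finite set, each central cut agrees with a central cut of the form $\{z:z\preceq c\}$. Hence all finite restrictions of the final $E$ are $X$-patterns. If $\Phi_s^{Y\oplus E}$ is total, it therefore equals $X$.

If $\mathcal P$ is empty, then $A\notin\mathcal P$. So some $A$-pattern $\tau$ on some $\{0,\dots,n\}$ gives a computation which disagrees with $A$. Add its family $\mathcal G$ to $\mathcal D_s$. Choose $a_{s+1},b_{s+1}$ so that no number $z\le n$ lies strictly between them. All later cuts agree with $A$ on these numbers, so $E$ extends $\tau$.

In both cases also leave no $z\le s$ strictly between $a_{s+1}$ and $b_{s+1}$. Every added cut is $Y'$-computable, and every choice can be made by searching for the first index with a fixed property arithmetical in $Y$. So $E$ is arithmetical in $Y$. ∎

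**Lemma 4.3** *Let $N$ be a jump ideal, $Y\in N$ safe, and $P$ a $Y$-computable partial order. Then some safe $Y^*\in N$ above $Y$ computes either a descending sequence in $P$, or a linear extension $L$ of $P$ such that $Y^*\oplus d$ is unsafe for every descending sequence $d\in N$ in $L$.*

**Proof** Assume that the first alternative is impossible. Let $\Omega=\sum_{n\in C}2^{-n-1}$. This irrational number is the limit of a strictly increasing $Z$-computable sequence of rationals $\Omega_t$. Let $D$ be the set of rationals above $\Omega$. An oracle above $Z$ is unsafe iff $D$ is r.e. in it.

List the $Y$-r.e. subsets of $P\times\mathbb Q$ as $\Psi_i$, with finite approximations $\Psi_{i,t}$. The assumption and Lemma 2.1 give:

> $(**)$ If $W$ is the upward closure of a descending sequence in $P$ which belongs to $N$, then $\Psi_i[W]=D$ for some $i$.

Define
$$\rho_{i,t}(x)=\min\bigl(\{1\}\cup\{q:(\exists y\ge_P x)\,[(y,q)\in\Psi_{i,t}]\}\bigr).$$
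This is nonincreasing in $t$ and weakly order-preserving in $x$. Consider the linear preorders $\preceq$ on the disjoint union of $\mathbb Q$ and $\mathbb N\times P$ which induce the usual order on $\mathbb Q$ and satisfy
$$(i,x)\preceq(i,y)\quad\text{for }x\le_P y,$$
$$\min(\rho_{i,t}(x),\Omega_t)\preceq(i,x)\preceq\max(\rho_{i,t}(x),\Omega_t)\quad\text{for all }t.$$
They form a $\Pi^0_1(Y)$ class. It is nonempty, since one may place $(i,x)$ at the real number $\inf_t\max(\rho_{i,t}(x),\Omega_t)$. By (F2), choose a member $\preceq$ in $N$ such that $Y_1=Y\oplus{\preceq}$ is safe.

Let $A=\{z:(\exists t)\,[z\preceq\Omega_t]\}$. The rationals outside $A$ are those in $D$, so $A\not\le_T Y_1$. Every $z\notin A$ has some $q\in D$ with $q\preceq z$. Otherwise $D=\{q:z\prec q\}$ would be $Y_1$-computable. Thus $A\le_T Y_1\oplus C$.

Apply Lemma 4.2 relative to $Y_1$, and put $Y^*=Y_1\oplus E$. This set is in $N$. It is safe because it does not compute $A$. Let $H$ be the linear order of the $E$-classes, and let $h_i(x)$ be the class of $(i,x)$. Take $L$ from Lemma 4.1 relative to $Y^*$, and let $d\in N$ descend in $L$.

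Suppose alternative (b) of Lemma 4.1 holds, with sequence $(y_k)\in N$. Choose $i$ by $(**)$. Then $\rho_{i,t}(y_k)>\Omega$ for all $t,k$. So $\Omega_t\preceq(i,y_k)$ for all $t$, which gives $(i,y_k)\notin A$. For each $q\in D$, on the other hand, $\rho_{i,t}(y_k)\le q$ for all large $k,t$. Hence $(i,y_k)\preceq q$ for all large $k$. It follows that $D$ consists of the rationals whose class is at least the eventual value of $h_i(y_k)$. This contradicts the safety of $Y^*$.

So $Y^*\oplus d$ computes a descending sequence in $H$. By Lemma 4.2(b), this sequence stays outside $A$ and passes below every class outside $A$. Therefore $D$ consists of the rationals whose class is above one of its terms, and $Y^*\oplus d$ is unsafe. ∎

**Theorem 4.4** *Let countably many problems be safely solvable in a jump ideal $N$ containing $Z$. Then some ideal $J\subseteq N$ contains $Z$, omits $C$, is closed under these problems, and satisfies EXT.*

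**Proof** Generate $J$ by an increasing sequence of safe sets in $N$. Alternate between solving an instance of a problem and applying Lemma 4.3 to a partial order, so that all those in $J$ are treated. For a $J$-well-founded partial order, the second alternative of the lemma must have occurred. The resulting extension is $J$-well-founded because $C\notin J$. ∎

## 5 Closure Conditions and the Types of Bounded Mind Changes

Call a problem *mild* if there are a countable ordinal $\alpha$ and a cone with the following property: for $Y$ in the cone, every $X\le_T Y$ has a solution $V\le_T Y^{(\alpha)}$ with $Y'\not\le_T Y\oplus V$. Cones are always taken high enough to compute fixed notations for the ordinals involved.

Weak König's lemma and $\mathrm{RT}^2_2$ are mild, since relative to any oracle they have low and low$_2$ solutions, respectively [12, 4].

**Lemma 5.1** *For any countable family of mild problems, there is a countable $\beta$ such that the following holds for all $Z$ in some cone. There are ideals $I,J$ which contain $Z$, omit $Z'$, consist of $Z^{(\beta)}$-computable sets, and are closed under the problems, such that $I$ separates and $J$ satisfies EXT.*

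**Proof** Choose one $\alpha\ge1$ and one cone for all the problems. Put $\lambda=\alpha\cdot\omega$ and $\beta=\lambda\cdot\omega$. Shrink the cone so that its members compute notations for $\beta$ and, uniformly, for all $\lambda\cdot j$.

Given $Z$ in the cone, put $C=Z'$. Let $N_j$ contain the sets computable from some $Z^{(\gamma)}$ with $\gamma<\lambda\cdot(j+1)$. By (F4) these ideals form a ladder. Each of them is closed under the $\alpha$-th jump.

Let $Y\in N_j$ be safe and $X\le_T Y$. By (F1), choose $G\in N_j$ above $Y$ with $G\oplus C\equiv_T G'$. Mildness gives a solution $V\le_T G^{(\alpha)}$ with $G'\not\le_T G\oplus V$. Then $V\in N_j$ and $G\oplus V$ is safe. So the problems are safely solvable in each $N_j$, and Theorems 3.1 and 4.4 apply. ∎

The first main theorem shows that no Borel operation weaker than the jump makes the two types coincide.

**Theorem 5.2** *For any countable family of Borel maps from sets to sets, exactly one of the following holds.*

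(a) *For some $X_0$, every ideal which contains $X_0$ and is closed under the maps is a jump ideal.*

(b) *Every set belongs to a separating ideal which is closed under the maps.*

**Proof** The alternatives exclude each other, because jump ideals satisfy EXT. Let $\mathcal A$ contain those $Y$ for which $Y'\le_T Y\oplus F(X)$ for some map $F$ of the family and some $X\le_T Y$. This class is Borel and closed under Turing equivalence. If it contains a cone, then (a) holds.

Otherwise $\mathcal A$ is disjoint from a cone by (F3). For each Borel $F$ there are a set $X_1$ and a countable $\alpha$ with $F(X)\le_T(X\oplus X_1)^{(\alpha)}$ for all $X$. So the graphs of the maps are mild, and Lemma 5.1 gives (b). ∎

Although the jump is optimal in this sense, closure conditions do not determine whether the types coincide.

**Theorem 5.3** *Every set $X_0$ belongs to two ideals $I,J$ which satisfy $\mathrm{WKL}_0+\mathrm{RT}^2_2$ and exactly the same $\Pi^1_2$ sentences with parameter $X_0$, such that $I$ separates and $J$ satisfies EXT.*

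**Proof** Write each sentence as $\forall X\,\exists V\,\theta(X_0,X,V)$ with $\theta$ arithmetical, and regard $\theta$ as a problem. An ideal containing $X_0$ satisfies the sentence iff it is closed under this problem. Apply Lemma 5.1 to all those $\theta$ which are mild, obtaining $\beta$ and a cone.

For each other $\theta$, consider the class of $Y$ such that every $X\le_T Y$ has a solution $V\le_T Y^{(\beta)}$ with $Y'\not\le_T Y\oplus V$. This class is Borel, is closed under Turing equivalence, and contains no cone. By (F3) it is disjoint from a cone.

Choose $Z\ge_T X_0$ in all these countably many cones, and take $I,J$ from Lemma 5.1. Both ideals satisfy every mild sentence. For any other sentence, there is an instance $X\le_T Z$ such that every solution $V\le_T Z^{(\beta)}$ satisfies $Z'\le_T Z\oplus V$. Neither ideal contains a solution to it. So both satisfy precisely the mild sentences. ∎

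Thus EXT is not equivalent to any set of Boolean combinations of $\Pi^1_2$ sentences, even over $\mathrm{WKL}_0+\mathrm{RT}^2_2$ and even for $\omega$-models. One might still hope for a closure condition whose parameter is chosen inside the model. The last theorem rules this out.

**Theorem 5.4** *There is an ideal $J$ satisfying $\mathrm{WKL}_0+\mathrm{RT}^2_2+\mathrm{EXT}$ such that every $\Sigma^1_3$ sentence true in $J$ is true in some separating ideal. Hence EXT is not equivalent to a $\Sigma^1_3$ sentence over $\mathrm{WKL}_0+\mathrm{RT}^2_2$, even for $\omega$-models.*

**Proof** Let $Z=\emptyset$, let $C=K$, and let $N$ be the ideal of hyperarithmetical sets. Weak König's lemma and $\mathrm{RT}^2_2$ are safely solvable in $N$, by the use of (F1) in Lemma 5.1.

Carry out the construction of Theorem 4.4 for these two problems. Add one stage for each arithmetical $\theta$ and each $X_0$ in the ideal being built, at a time when the current oracle computes $X_0$. At this stage ask whether some safe $Y\in N$ above the current oracle computes an instance of $\theta(X_0,\cdot,\cdot)$ which has no solution $V\in N$ with $Y\oplus V$ safe. If so, make $Y$ the next oracle. The instance then has no solution in the final ideal $J$.

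Suppose that $J$ satisfies $\exists X_0\,\forall X\,\exists V\,\theta$, with witness $X_0$. The answer at the corresponding stage was negative. From now on let $Z$ be the oracle of that stage. Relative to $Z$ and $C=K$, the problem $\theta(X_0,\cdot,\cdot)$ is safely solvable in $N$. By Theorem 3.1 it remains to find a ladder in whose ideals it is safely solvable.

Consider the following relation of $a,e,u,b$:

> $a,b\in\mathcal O$, and if $Y=\Phi_e^{H_a}$ is a safe set and $X=\Phi_u^Y$ is a set, then $H_b$ computes a solution $V$ to $X$ with $Y\oplus V$ safe.

It is $\Pi^1_1$, since $X_0$ and $Z$ are hyperarithmetical. For all $a\in\mathcal O$ and all $e,u$ there is such a $b$. By $\Pi^1_1$ uniformization, a function $b(a,e,u)$ with $\Pi^1_1$ graph selects one. For fixed $a\in\mathcal O$ this function is total in $e,u$. Its values therefore form a $\Sigma^1_1$ subset of $\mathcal O$, with an index computable from $a$.

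Effective $\Sigma^1_1$ boundedness states that from an index of a $\Sigma^1_1$ subset of $\mathcal O$ one can compute a notation for an ordinal bounding it [18, Chapters I and II]. Hence there is a computable $t$ such that, for $a\in\mathcal O$, we have $a<_{\mathcal O}t(a)$ and $H_{t(a)}$ computes each $H_{b(a,e,u)}$.

Choose $a_0\in\mathcal O$ with $Z\le_T H_{a_0}$. Let $a_{j+1}$ be the limit notation for the sequence $a_j,t(a_j),t(t(a_j)),\dots$. The sequence $(a_j)$ is computable. Let $N_j$ contain the sets computable from some $H_a$ with $a<_{\mathcal O}a_{j+1}$.

Each $N_j$ is a jump ideal, and the problem is safely solvable in it by the choice of $t$. Moreover $H_{a_{j+1}}\in N_{j+1}\setminus N_j$. So (F4) supplies the trees of the required ladder. ∎

In this last proof the trees are computable. The class witnessing the separation therefore has a computable learner with a computable Type 4 counter, as in the original model.

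## 6 Conclusion and Future Work

The step from partially ordered to linearly ordered counters has an optimal Borel closure condition on a cone, namely the Turing jump. Nevertheless, whether the step is possible in an ideal is not determined by the closure conditions, in the sense of $\Pi^1_2$ sentences, which the ideal satisfies. Both statements also hold for Bonnet's theorem, which is properly $\Pi^1_3$.

Two questions remain. Theorem 5.2 needs a countable bound on the number of jumps used by the operations. It is not settled here whether every $\Pi^1_2$ sentence which implies EXT must imply closure under the jump on a cone. Theorem 5.4 concerns single $\Sigma^1_3$ sentences, and it leaves open whether an infinite set of them can axiomatize EXT.
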